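# Learning to Match in Large Random Markets: The Optimal Regret of Linear Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear matching bandit, a learner repeatedly assigns robots with unknown features to humans with observed features. We determine the optimal Bayesian regret when there are $n$ agents on each side, with features drawn independently from positive Hölder densities on a cube of fixed dimension $d\ge3$. For all large $n$ and every horizon $T$, it is, up to constant factors,

$$
n\sqrt T\quad\text{if }T\le n^{4/d},\qquad\qquad n^{1+2/d}\Big(1+\log\frac{T}{n^{4/d}}\Big)\quad\text{if }T>n^{4/d}.
$$

Thompson sampling attains this rate. Random arrivals therefore give logarithmic regret, but competition delays it and raises its cost per robot polynomially in the market size. For $d\ge5$, the lower bound also holds at every fixed ratio of humans to robots. The proofs rest on two-sided estimates for the response of a random optimal matching to arbitrarily small changes in one feature.

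## 1 Introduction

Warehouses, farms and response teams pair a standing pool of robots with a changing set of human partners. Guo, Yang and Shi (2026) model this task as a linear matching bandit. In each round $M$ humans are assigned to distinct robots from a pool of $K$, and each pair earns the inner product of its features plus noise. Their algorithm, LinMatch, has regret $\tilde O(d\sqrt{MKT})$ for arbitrary features. Their simulations draw both sides at random from a cube, and in that setting a tuned explore-then-commit policy performs about as well as LinMatch. This raises a question that worst-case bounds do not answer: what does learning cost in a typical market, and how does the cost grow with the market?

In ordinary contextual bandits, diverse random contexts provide exploration for free and can make the regret logarithmic. A matching constraint works against this. Maximizing a sum of inner products is an optimal transport problem, and optimal transport confines each robot to a small niche of similar humans. The more robots compete, the less each one learns from its best partners. We quantify this effect up to constants.

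**Major Contributions.**

- **An optimal upper bound.** For $M=K=n$, Thompson sampling has expected regret $O(n\min\{t^{-1/2},n^{2/d}/t\})$ in every round $t$. It needs no forced exploration and no knowledge of the horizon or the arrival distribution.
- **A matching lower bound.** No policy improves the cumulative bound by more than a constant. Until time $n^{4/d}$, even a random market costs $\Omega(n\sqrt T)$. The bound persists when $M/K$ is fixed and $d\ge5$.
- **Microscopic stability of random matchings.** Moving one robot by $w$ changes the expected optimal reward by order $|w|^2$ beyond the linear term. This holds even when $|w|$ is far below the distance between robots.

## 2 Related Work

The table compares bounds for $M=K=n$ and fixed $d$.

| Work | Setting | Regret |
|---|---|---|
| Wen et al. (2015) | Gaussian prior | $\tilde O(n^{3/2}\sqrt T)$ |
| Erginbas et al. (2023) | Known features on one side | $\tilde O(n^{3/2}\sqrt T)$ |
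| Guo et al. (2026) | Worst-case features | $\tilde O(n\sqrt T)$ and $\Omega(\sqrt{nT})$ |
| This paper | Random features | $\Theta\big(n\sum_{t\le T}\min\{t^{-1/2},n^{2/d}/t\}\big)$ |

**Linear Bandits.** Takemura et al. (2021) and Jin (2026) study worst-case contexts. Goldenshluger and Zeevi (2013) and Bastani et al. (2021) obtain logarithmic regret for random contexts under margin and diversity assumptions. Here the corresponding quantities are produced by the matching, and the task is to find their dependence on $n$. Rusmevichientong and Tsitsiklis (2010) showed that on a sphere, information orthogonal to the best action must be paid for in regret. We use that idea, and the posterior-sampling identity of Russo and Van Roy (2014).

**Learning to Transport.** Zhu and Ryzhov (2023) study semidiscrete transport with unknown linear costs, and Croissant (2025) gives regret bounds for bandit optimal transport. Fahli and Galichon (2026) list allocation while learning among the open directions of optimal transport in economics. We know of no earlier tight regret bound in both the size and the horizon of a random market with linear rewards.

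**Random Euclidean Matching.** Goldman, Huesmann and Otto (2021) developed a large-scale regularity theory for optimal matchings; see also Goldman, Koch and Trevisan (2026). Our Lemma 6 is a result of this kind. We prove the version we need by adapting the perturbation method of Caffarelli (1990). The prices in Lemma 3 go back to Leonard (1983), and Lemma 2 is a standard stability argument (see Manole et al., 2024).

## 3 Problem Setting

Robot $k\in[K]$ has an unknown feature $\theta_k\in\mathbb R^d$. In round $t$ the learner sees $X_{1,t},\dots,X_{M,t}$ and chooses an injection $A_t:[M]\to[K]$. It then observes $X_{m,t}\cdot\theta_{A_t(m)}+\epsilon_{m,t}$ for every $m$.

**Assumption 1.** Let $d\ge3$ and $Q=[-1,1]^d$. The densities $f,g$ on $Q$ are bounded away from zero and $\beta$-Hölder for some $\beta\in(0,1)$. The variables $X_{m,t}\sim f$, $\theta_k\sim g$ and $\epsilon_{m,t}\sim N(0,\sigma^2)$ are all independent, and $\sigma>0$.

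A policy may know $f$, $g$, $\sigma$ and $T$. Its Bayesian regret is $R_T=\sum_{t\le T}r_t$, where

$$
r_t=\mathbb E\Big[\max_A\sum_mX_{m,t}\cdot\theta_{A(m)}-\sum_mX_{m,t}\cdot\theta_{A_t(m)}\Big].
$$

Unless stated otherwise, $M=K=n\ge2$. We write $\delta=n^{-1/d}$ for the typical distance between robots. Constants $c,C>0$ depend only on $d,\sigma,f,g$ and may change from line to line. We denote by $x_{k,t}$ and $Y_{k,t}$ the partner and reward of robot $k$ in round $t$, and by $\mathcal H_t$ the history through round $t$.

For a configuration $\vartheta=(\vartheta_1,\dots,\vartheta_n)$ and a fresh sample of humans, let

$$
\Phi(\vartheta)=\mathbb E\max_A\sum_mX_m\cdot\vartheta_{A(m)}.
$$

This function is convex. If the $\vartheta_j$ are distinct, the optimal matching is almost surely unique. We then write $x_k(\vartheta)$ for the partner of robot $k$, and $m_k(\vartheta)$ for its mean over the humans. The notation $\vartheta\pm_kw$ means that $\vartheta_k$ is replaced by $\vartheta_k\pm w$.

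## 4 Thompson Sampling for Matching

We analyze the classical rule of Thompson (1933).

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. For each $k$, independently draw $\tilde\theta_{k,t}$ from the posterior (1).
> 2. Observe the human features.
> 3. Play $A_t\in\arg\max_A\sum_mX_{m,t}\cdot\tilde\theta_{A(m),t}$, found by the Hungarian algorithm.
> 4. Observe the rewards and update the posteriors.

Under any policy the likelihood factorizes over robots. Given $\mathcal H_{t-1}$, the $\theta_k$ are therefore independent, with densities proportional to

$$
g(z)\exp\Big(-\frac1{2\sigma^2}\sum_{s<t}(Y_{k,s}-x_{k,s}\cdot z)^2\Big).\tag{1}
$$

Thus $\tilde\theta_t$ and $\theta$ are conditionally independent and identically distributed. In particular, $\tilde\theta_t$ has marginal law $g^{\otimes n}$ in every round.

## 5 Theoretical Results

Define

$$
\Psi(n,T)=\sum_{t=1}^T\min\Big\{\frac1{\sqrt t},\frac{n^{2/d}}t\Big\}.
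$$

This is of order $\sqrt T$ for $T\le n^{4/d}$, and of order $n^{2/d}(1+\log(T/n^{4/d}))$ afterwards. We show that the optimal regret is $\Theta(n\Psi(n,T))$. All proofs are in the Appendix.

### 5.1 Regret Upper Bound

**Theorem 1.** *Under Assumption 1, for all $n\ge2$ and $t,T\ge1$, Algorithm 1 satisfies*

$$
r_t\le Cn\min\{t^{-1/2},n^{2/d}/t\},\qquad R_T\le Cn\Psi(n,T).
$$

There are two difficulties. First, the partners of a robot must vary by about $\delta$ in every direction. Counting shows that its niche has volume about $\delta^d$, but does not exclude a long, thin niche.

Second, the usual stability bound for optimal transport has an additive error of $n\delta^2$ per round, which is linear in $T$ after summation. Logarithmic regret requires a bound that tends to zero with the estimation error. The next theorem resolves both points. Let $\delta_k(\theta)=\min_{j\ne k}|\theta_j-\theta_k|$.

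**Theorem 2.** *Let $\theta\sim g^{\otimes n}$. There are functions $\kappa_k(\theta)\ge1$, with $\mathbb E\kappa_k^p\le C_p$ for every $p\ge1$, such that almost surely:*

*(a) $\mathbb P(|e\cdot x_k(\theta)|\le b\delta\mid\theta)\le b\kappa_k$ for all unit vectors $e$ and all $b>0$;*

*(b) $w\cdot\big(m_k(\theta+_kw)-m_k(\theta)\big)\le\kappa_k(1+\delta/\delta_k)|w|^2$ whenever $\theta+_kw\in Q^n$ has distinct entries.*

Part (a) says that a robot gains information at rate about $\delta^2$. Part (b) says that an error $w$ costs at most about $|w|^2$. Together they give regret $1/(t\delta^2)$ per robot.

### 5.2 Regret Lower Bound

**Theorem 3.** *Under Assumption 1, there are $c>0$ and $n_0$ such that every policy satisfies*

$$
R_T\ge cn\Psi(n,T)\qquad\text{for all }n\ge n_0,\ T\ge1.
$$

*If $d\ge5$, the same holds for $K=n$ and $M=\alpha n$ with any fixed $\alpha\in(0,1)$, with $c$ and $n_0$ also depending on $\alpha$.*

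Because matchings are discrete, one might hope that errors far below $\delta$ are harmless. The following converse to Theorem 2(b) shows that they are not. Let $W=[-\frac12,\frac12]^d$.

**Theorem 4.** *Let $\theta\sim g^{\otimes n}$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ and, for all large $n$, a function $N(\theta)$ with $\mathbb EN\le\varepsilon n$ and the following property. For every $\vartheta\in Q^n$ with distinct entries and $\max_j|\vartheta_j-\theta_j|\le\delta$, all but at most $N(\theta)$ of the robots with $\theta_k\in W$ satisfy*

$$
\Phi(\vartheta+_kw)+\Phi(\vartheta-_kw)-2\Phi(\vartheta)\ge c_\varepsilon|w|^2\qquad\text{for all }|w|\le\delta.
$$

This yields a trade-off between past and present regret, from which Theorem 3 follows by summation.

**Lemma 1.** *For $n\ge n_0$, every policy and every $t\ge1$,*

$$
r_t\ge\frac{cn}{R_{t-1}/n+t\delta^2+\sqrt t}.
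$$

## 6 Comparing with Explore-then-Commit

An explore-then-commit (ETC) policy plays uniformly random matchings for a fixed number $\tau$ of rounds and uses no later rewards.

**Corollary 1.** *For $M=K=n\ge n_0$, every ETC policy has $R_T\ge cn\sqrt T$. If $T\le n^{4/d}$, some ETC policy has $R_T\le Cn\sqrt T$.*

Tuned ETC is therefore optimal up to constants exactly when $T=O(n^{4/d})$. This agrees qualitatively with the experiments of Guo et al. (2026), although our constants make no prediction at their market size.

## 7 Conclusion

In a balanced random market, the optimal regret changes from $n\sqrt T$ to logarithmic growth with coefficient $n^{1+2/d}$ at time $n^{4/d}$. Thompson sampling is optimal in both regimes.

Our guarantees are Bayesian, and we do not track the dependence of the constants on $d$. The upper bound uses $M=K$ and the reflection symmetry of the cube. A tight upper bound for $M<K$ remains open, as does the case $d=2$.

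# Appendix

## A Notation and Known Results

We write $B_r$ for the ball of radius $r$ about the origin, $|A|$ for volume, $f(A)=\int_Af$, and $A^\eta$ for the open $\eta$-neighborhood of $A$. Let $\Gamma$ be the group generated by reflections in the faces of $Q$. We extend $f$ and $g$ to $\Gamma$-invariant functions on $\mathbb R^d$. The extensions are periodic and $\beta$-Hölder.

**Fact 1** (Cordero-Erausquin, 1999; see Manole et al., 2024, §2.2). There is a convex $\varphi$, unique up to a constant, such that $\varphi-|x|^2/2$ is periodic and $\nabla\varphi$ transports $f$ to $g$. It is $C^{2,\beta}$ and satisfies $g(\nabla\varphi)\det D^2\varphi=f$ and $L_0^{-1}I\preceq D^2\varphi\preceq L_0I$ for some $L_0$.

By uniqueness, $\nabla\varphi$ commutes with $\Gamma$. It therefore preserves each reflecting hyperplane, fixes the vertices of $Q$, and maps $Q$ onto $Q$. Its inverse $G$ is Lipschitz and strongly monotone. The point $G(\theta_k)$ is the partner of robot $k$ in an infinite market.

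**Fact 2** (Talagrand, 1992; see Goldman and Trevisan, 2021). For $d\ge3$ and two independent uniform $n$-samples on $Q$, the expected minimum total squared length of a matching between them is at most $Cn\delta^2$.

**Fact 3** (see Figalli, 2017, Chapters 2–4). For $\lambda>0$ and continuous boundary data, $\det D^2\bar u=\lambda$ has a unique convex Alexandrov solution in $B_1$. This means $|\partial\bar u(A)|=\lambda|A|$ for Borel $A\subset B_1$. Such solutions obey the comparison principle. Moreover, for each $L$ there are $\bar\varepsilon,C$ such that if $P$ is a quadratic polynomial with $L^{-1}I\preceq D^2P\preceq LI$ and $\det D^2P=\lambda$, then

$$
\sup_{B_1}|\bar u-P|\le\varepsilon\le\bar\varepsilon\quad\Longrightarrow\quad\|\bar u-P\|_{C^3(B_{1/4})}\le C\varepsilon.
$$

The last statement is the usual consequence of the interior estimates. Sections of $\bar u$ of a fixed small height at points of $B_{1/2}$ lie inside $B_1$ and are comparable to balls. The Pogorelov–Calabi estimates then bound the derivatives of $\bar u$, and Schauder estimates apply to the linear equation for $\bar u-P$.

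## B Technical Lemmas

Let $\varphi^*$ be the convex conjugate of $\varphi$, and put $D(x,z)=\varphi(x)+\varphi^*(z)-x\cdot z$. By Fact 1, $D(x,z)$ is within constant factors of both $|x-G(z)|^2$ and $|z-\nabla\varphi(x)|^2$.

**Lemma 2.** *For every policy,*

$$
r_t=\sum_k\mathbb ED(x_{k,t},\theta_k)-D_n,\qquad\text{where }D_n:=\sum_k\mathbb ED(x_k(\theta),\theta_k)\le Cn\delta^2.
$$

*Proof.* The sums of $\varphi$ and $\varphi^*$ do not depend on the matching, so maximizing reward means minimizing the sum of $D$. This gives the identity. The points $G(\theta_k)$ form an $f$-sample independent of the humans. By Fact 1, both samples are images of uniform samples under one Lipschitz map. Now apply Fact 2. ∎

### B.1 Cells

Fix distinct $\vartheta_1,\dots,\vartheta_n\in Q$ and remove human 1, leaving $X'=(X_2,\dots,X_n)$. Let $\pi_j$ be an optimal matching of $X'$ to the robots other than $j$, and let $p_j$ be its reward. For $x\in Q$ define

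$$
v(x)=\max_j(x\cdot\vartheta_j+p_j),\qquad\Delta_j(x)=v(x)-x\cdot\vartheta_j-p_j,\qquad\mathcal C_j=\{x\in Q:\Delta_j(x)=0\}.
$$

The cells $\mathcal C_j$ are convex and do not depend on $X_1$. If $X_1\in\mathcal C_k$, then $\pi_k$ together with the edge $(1,k)$ is optimal. Hence, for every nonnegative symmetric function $Z$ of the humans,

$$
\mathbb EZ=n\,\mathbb E[Z\,\mathbf 1\{X_1\in\mathcal C_k\}].\tag{2}
$$

**Lemma 3.** *If $\pi_k$ assigns $X_m$ to robot $j$, then $X_m\in\mathcal C_j$. Consequently, the loss of any perfect matching $A$ relative to the optimum is $\sum_m\Delta_{A(m)}(X_m)$.*

*Proof.* Fix a robot $i$. Take the multigraph union of $\pi_i$ and $\pi_k$, add the edge $(m,i)$, and delete the edge $(m,j)$. Robots $j$ and $k$ now have degree one, and all other vertices have degree two. The graph consists of even cycles and an even path from $j$ to $k$. It splits into two matchings of $X'$, one omitting $j$ and one omitting $k$. Therefore

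$$
p_i+p_k+X_m\cdot(\vartheta_i-\vartheta_j)\le p_j+p_k,
$$

which proves the first claim. The reward of $A$ is $\sum_mv(X_m)-\sum_jp_j-\sum_m\Delta_{A(m)}(X_m)$, and the last sum vanishes for an optimal matching. ∎

### B.2 A comparison lemma for point sets

Let $\#A$ count the points of a given family that lie in $A$. The family is *$\eta$-uniform with intensity $a$* in a ball $B$ if every Borel $A\subset B$ satisfies

$$
\#A\le(1+\eta)a|A^\eta|,\qquad a|A|\le(1+\eta)\,\#(A^\eta).
$$

**Lemma 4.** *For every $L\ge1$ there are $\eta_0,C$ with the following property. Let $u$ be convex on $\mathbb R^d$, with $|u|\le L$ on $B_2$ and $\partial u(B_{3/2})\subset B_L$. Let $(x_i,q_i)$ be pairs with $q_i\in\partial u(x_i)$. Suppose that the $x_i$ are $\eta$-uniform with intensity $a$ in $B_2$, and the $q_i$ are $\eta$-uniform with intensity $a'$ in $B_{2L}$. If $\eta\le\eta_0$ and $\lambda=a/a'\in[1/L,L]$, then the solution of*

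$$
\det D^2\bar u=\lambda\ \text{ in }B_1,\qquad\bar u=u\ \text{ on }\partial B_1
$$

*satisfies $|u-\bar u|\le C\eta^{1/5}$ on $B_1$.*

*Proof.* Put $\nu=\eta^{1/5}$. For $x_0,x\in\partial B_1$ we have $|x-x_0|\le b(x):=\nu+(1-x\cdot x_0)/\nu$. The function $b$ is affine, so convexity and comparison give, on $B_1$,

$$
u(x_0)-Lb(x)+\tfrac12\lambda^{1/d}(|x|^2-1)\le\bar u(x)\le u(x_0)+Lb(x).
$$

Taking $x_0=x/|x|$ shows that $|u-\bar u|\le C\nu$ for $1-\nu^2\le|x|\le1$. Comparison also gives $|\bar u|\le C$, so $\bar u$ is $C\nu^{-2}$-Lipschitz on $B_{1-\nu^2/2}$.

Let $(u_1,u_2)$ be either $(u,(1+\nu)\bar u)$ or $((1-\nu)\bar u,u)$. Put $\chi=u_1-u_2$ and $\Omega(l)=\{x\in B_1:\chi(x)<l\}$. It suffices to show $\min\chi\ge-C\nu$ in both cases. For suitable constants $C_1,C_2$ and $h=C_2\eta/\nu^2\ge2\eta$,

$$
\Omega(l)\subset B_{1-\nu^2}\quad\text{and}\quad\Omega(l)^\eta\subset\Omega(l+h)\qquad\text{whenever }l\le-C_1\nu.
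$$

Suppose that $x_0\in\Omega(l)$, that $q$ is within $\eta$ of $\partial u_2(x_0)$, and that $l+h\le-C_1\nu$. For $|x|\le1$,

$$
u_1(x)-u_1(x_0)-q\cdot(x-x_0)\ge\chi(x)-\chi(x_0)-2\eta.
$$

Hence

$$
u_1(x)-q\cdot x\ \text{ attains its minimum, and does so only in }\Omega(l+h).\tag{3}
$$

When $u_1=u$, convexity extends (3) from the ball to all of $\mathbb R^d$.

Now let $l+2h\le-C_1\nu$. In the first case put $S=\partial u_2(\Omega(l))$. By (3), $S\subset B_L$, and $q_i\in S^\eta$ implies $x_i\in\Omega(l+h)$. Thus

$$
(1+\nu)^da|\Omega(l)|=a'|S|\le(1+\eta)\#\{i:x_i\in\Omega(l+h)\}\le(1+\eta)^2a|\Omega(l+2h)|.
$$

In the second case put $S=\{q_i:x_i\in\Omega(l)^\eta\}\subset B_L$. By (3), $S^\eta\subset\partial u_1(\Omega(l+2h))$. Thus

$$
a|\Omega(l)|\le(1+\eta)^2a'|S^\eta|\le(1+\eta)^2(1-\nu)^da|\Omega(l+2h)|.
$$

In both cases $|\Omega(l+2h)|\ge(1+\nu/2)|\Omega(l)|$. If $\min\chi+2h\le-C_1\nu$, then $\Omega(\min\chi+2h)$ contains a ball of radius $\eta$. The growth can therefore be repeated at most $C\nu^{-1}\log(1/\eta)$ times, and

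$$
-\min\chi\le C_1\nu+Ch\nu^{-1}\log(1/\eta)\le C\nu.\qquad∎
$$

### B.3 The size of a cell

Let $Z$ be an i.i.d. sample of size $n$ or $n-1$ from $h\in\{f,g\}$, and let $x\in Q$. For a dyadic scale $R\in[\delta,1]$, consider the grid whose mesh is the smallest power of two that is at least $\sqrt{R\delta}$. This grid is $\Gamma$-invariant.

Call $R$ *good at $x$* if, in every grid cube $J$ within distance $4\sqrt dR$ of $x$, the number of points of the reflected sample $\Gamma Z$ is within a factor $1\pm(\delta/R)^{1/4}$ of $n\int_Jh$. Goodness of scale 1 does not depend on $x$. Put $\varrho_Z(x)=1+R_{\rm bad}/\delta$, where $R_{\rm bad}$ is the largest bad scale, or $0$ if there is none.

**Lemma 5.** *For every $p\ge1$, $\mathbb E\varrho_Z(Z_1)^p\le C_p$.*

*Proof.* Condition on $Z_1$. There are at most $C(R/\delta)^{d/2}$ relevant cubes. Each count is within one of a binomial variable whose mean is within two of $n\int_Jh\ge c(R/\delta)^{d/2}$. Since $d\ge3$, Chernoff's bound shows that $R$ is bad with probability at most $Ce^{-cR/\delta}$. Sum over $R$. ∎

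Let $\theta\sim g^{\otimes n}$, and let $\vartheta\in Q^n$ have distinct entries with $\max_j|\vartheta_j-\theta_j|\le\delta$. By Lemma 3, every cell of $\vartheta$ contains a point of $X'$. Choose such a point $y_k\in\mathcal C_k$ minimizing $\varrho_{X'}$, and put

$$
\rho_k=\varrho_\theta(\theta_k)+\varrho_{X'}(y_k).
$$

The matching $\pi_1$ places distinct humans in the cells $\mathcal C_k$, $k\ne1$. So, for every such $\vartheta$,

$$
\sum_k\rho_k^p\le C_p\Big(\sum_j\varrho_\theta(\theta_j)^p+\sum_{m\ge2}\varrho_{X'}(X_m)^p\Big).\tag{4}
$$

**Lemma 6.** *There are constants $c,c_0,C$ such that, with $\ell_k=C\rho_k\delta$:*

1. *$\Delta_k(x)\ge c|x-y_k|^2$ for $x\in Q$ with $|x-y_k|>\ell_k$. In particular, $\mathcal C_k$ lies within $\ell_k$ of $y_k$.*
2. *If $\mathcal C_j$ meets $\mathcal C_k$, then $|\vartheta_j-\vartheta_k|\le\ell_k$.*
3. *$\mathcal C_k$ contains at most $C\rho_k^d$ points of $X'$.*
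4. *If $\rho_k\delta\le c_0$, then $|y_k-G(\vartheta_k)|\le C\omega$, where $\omega=\delta^{1/(4d+8)}$.*

*Proof.* The claims are trivial if $\rho_k\delta>c_0$. Assume $\rho_k\delta\le c_0$, with $c_0$ small and chosen last. Then all dyadic scales in $[\rho_k\delta,1]$ are good for $\theta$ at $\theta_k$ and for $X'$ at $y:=y_k$.

Add a second human at $y$ and match it to $k$. With $\pi_k$, this is an optimal perfect matching. Extend $v$ to a convex function on $\mathbb R^d$ by

$$
v(x)=\tfrac12|x|^2-\min_{j,\ \gamma\in\Gamma}\big(\tfrac12|x-\gamma\vartheta_j|^2-\tfrac12|\vartheta_j|^2-p_j\big).
$$

This agrees with the original $v$ on $Q$, since $|x-\gamma z|\ge|x-z|$ for $x,z\in Q$. By Lemma 3, every reflected matched pair $(\gamma X,\gamma\vartheta_j)$ satisfies $\gamma\vartheta_j\in\partial v(\gamma X)$.

*Step 1: the largest scale.* Since scale 1 is good, the two empirical measures are within $C\delta^{1/4}$ of $f$ and $g$ in the 1-Wasserstein distance. The function $D$ is Lipschitz on $Q^2$ and vanishes on the graph of $\nabla\varphi$. So its average over the optimal matching is at most $C\delta^{1/4}=C\omega^{d+2}$.

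Every ball of radius $\omega$ contains at least $cn\omega^d$ reflected humans, with at most $2^d$ copies of each. It therefore contains a human $X$ whose partner $z$ satisfies $|z-\nabla\varphi(X)|\le C\omega$.

Given $q\in\partial v(x)$, choose such an $X$ within $\omega$ of $x+2\omega e$, where $e$ is the unit vector in the direction of $q-\nabla\varphi(x)$. Monotonicity gives

$$
0\le(z-q)\cdot(X-x)\le C\omega^2-\omega|q-\nabla\varphi(x)|.
$$

Thus

$$
|q-\nabla\varphi(x)|\le C\omega\qquad\text{for all }x\text{ and }q\in\partial v(x).\tag{5}
$$

Taking $x=y$ and $q=\vartheta_k$ proves claim 4.

*Step 2: descending through the scales.* Put

$$
u(x)=v(y+x)-v(y)-\vartheta_k\cdot x,\qquad u_R(x)=u(Rx)/R^2,\qquad\lambda=f(y)/g(\vartheta_k).
$$

Then $u\ge0=u(0)$. For each reflected matched pair $(X,z)$, the pair $((X-y)/R,(z-\vartheta_k)/R)$ lies in the graph of $\partial u_R$.

For fixed $L$ and $\rho_k\delta\le R\le c$, these rescaled pairs satisfy the uniformity hypotheses of Lemma 4 with

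$$
a=nR^df(y),\qquad a'=nR^dg(\vartheta_k),\qquad\eta(R)=C\big(R^\beta+(\delta/R)^{1/4}\big).
$$

To see this, cover a set by the grid cubes of a good scale comparable to $LR$. After rescaling, these cubes have diameter $O(\sqrt{\delta/R})$, and the densities vary by $O(R^\beta)$. Replacing $\theta$ by $\vartheta$ moves points by at most $\delta/R$. The added human contributes $O(1)$ points, which are absorbed because $\eta a|A^\eta|\ge c\eta^{d+1}(R/\delta)^d$ for nonempty $A$.

Let $R_i=\tau^iR_0$, with $\tau\le1/8$. As long as $R_i\ge C_0\rho_k\delta$, we construct quadratic polynomials $P_i$ with

$$
\det D^2P_i=\lambda,\qquad(2L_0)^{-1}I\preceq D^2P_i\preceq2L_0I,\qquad\varepsilon_i:=\sup_{B_2}|u_{R_i}-P_i|\le\bar\varepsilon.\tag{6}
$$

Here $\bar\varepsilon$ is a small constant admissible in Fact 3. Let $P_0$ be the positive multiple of $\frac12x^\top D^2\varphi(y)x$ whose Hessian has determinant $\lambda$. By (5), the multiple is $1+O(\omega^\beta)$, and $\varepsilon_0\le C(R_0^\beta+\omega/R_0+\omega^\beta)$.

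Suppose (6) holds at step $i$. Since $u\ge0=u(0)$, the affine part of $P_i$ is $O(\sqrt{\bar\varepsilon})$. Hence, for a constant $L$ depending only on $d,f,g$,

$$
u_{R_i}\ge c\ \text{ on }\partial B_1,\qquad|u_{R_i}|\le L\ \text{ on }B_2,\qquad\partial u_{R_i}(B_{3/2})\subset B_L.\tag{7}
$$

Apply Lemma 4 to $u_{R_i}$. Its solution $\bar u$ satisfies $|\bar u-P_i|\le\varepsilon_i$ by comparison. Let $P$ be the second-order Taylor polynomial of $\bar u$ at $0$, and set $P_{i+1}(x)=P(\tau x)/\tau^2$. Fact 3 gives

$$
\|D^2P_{i+1}-D^2P_i\|\le C\varepsilon_i,\qquad\varepsilon_{i+1}\le C\tau\varepsilon_i+C\tau^{-2}\eta(R_i)^{1/5}.
$$

Fix $\tau$ so that $C\tau\le1/2$. Summing geometric series,

$$
\sum_{j\le i+1}\varepsilon_j\le2\varepsilon_0+C\big(R_0^{\beta/5}+C_0^{-1/20}\big).
$$

Choose $R_0$ small, $C_0$ large, and finally $c_0$ small. Since $\delta\le c_0$, the last choice makes $\omega/R_0$ small, and we may also require $C_0c_0\le R_0$. Then every $\eta(R_i)$ is at most $\eta_0$, and the right side is small enough for (6) to persist.

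*Step 3: conclusion.* Let $R_*$ be the last $R_i\ge C_0\rho_k\delta$, so $R_*\le C\rho_k\delta$. By (7) and convexity along rays, $u(x)\ge c|x|^2$ for $R_*\le|x|\le2\sqrt d$. Since $\Delta_k(x)=u(x-y)$, claim 1 follows. If $x\in\mathcal C_j\cap\mathcal C_k$, then $\vartheta_j-\vartheta_k\in\partial u(x-y)\subset B_{LR_*}$, which gives claim 2. Claim 3 follows from uniformity at scale $R_*$. ∎

## C Missing Technical Proofs

### C.1 Proof of Theorem 2

Take $\vartheta=\theta$ and $\kappa_k=C\,\mathbb E[\rho_k^{d+1}\mid\theta]$. The moment bounds follow from (4), Lemma 5 and exchangeability of the robots.

(a) A slab of width $2b\delta$ meets $\mathcal C_k$ in volume at most $Cb\delta\ell_k^{d-1}\le Cb\rho_k^{d-1}/n$. Apply (2).

(b) Let $Z=w\cdot(x_k(\theta+_kw)-x_k(\theta))$, which is nonnegative by optimality of the two matchings. Suppose that $X_1=x\in\mathcal C_k$ and $Z>0$. The new optimal matching gives robot $k$ another human $y$, and gives $x$ to some robot $j\ne k$. Its loss under $\theta$ is at most $w\cdot(y-x)$. By Lemma 3,

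$$
\Delta_k(y)+\Delta_j(x)\le|w||y-x|.
$$

Lemma 6(1) now gives $|y-x|\le C(\ell_k+|w|)$. On $\mathcal C_k$, the function $\Delta_j$ is affine and nonnegative, with slope at least $\delta_k$. Therefore

$$
Z\le C|w|(\ell_k+|w|),\qquad\operatorname{dist}(x,\partial\mathcal C_k)\le C|w|(\ell_k+|w|)/\delta_k.
$$

The convex set $\mathcal C_k$ has volume at most $C\ell_k^d$ and surface area at most $C\ell_k^{d-1}$. If $|w|>\ell_k$, the volume bound gives $n\int_{\mathcal C_k}Zf\le C\rho_k^d|w|^2$. If $|w|\le\ell_k$, the surface bound gives

$$
n\int_{\mathcal C_k}Zf\le Cn\cdot|w|\ell_k\cdot\ell_k^{d-1}\frac{|w|\ell_k}{\delta_k}\le C\rho_k^{d+1}\frac{\delta}{\delta_k}|w|^2.
$$

Average over $X'$ and use (2). ∎

### C.2 Proof of Theorem 1

**Early rounds: $t\le\delta^{-4}$.** Fix $k$. Let $\Sigma$ be the posterior covariance of $\theta_k$ given $\mathcal H_{t-1}$, and put $a=\operatorname{tr}\Sigma$ and $e_t=\mathbb Ea$. Also put

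$$
b=\mathbb E\big[|x_{k,t}-G(\tilde\theta_{k,t})|^2\mid\mathcal H_{t-1}\big].
$$

Since $\tilde\theta_t\sim g^{\otimes n}$, Lemma 2 and symmetry give

$$
\mathbb Eb\le C\delta^2,\qquad r_t\le Cn(\delta^2+e_t).\tag{8}
$$

Given $\mathcal H_{t-1}$, the partner $x=x_{k,t}$ is independent of $\theta_k$. The best linear predictor of $\theta_k$ from $Y_{k,t}$ reduces the mean squared error by $|\Sigma x|^2/(x^\top\Sigma x+\sigma^2)$. The posterior mean does at least as well, so

$$
e_t-e_{t+1}\ge c\,\mathbb E|\Sigma x_{k,t}|^2.\tag{9}
$$

Let $\lambda_i$ be the eigenvalues of $\Sigma$. Let $v_i$ be the conditional variance of $G(\tilde\theta_{k,t})$ along the $i$th eigenvector. Since $G$ is Lipschitz, $v_i\le Ca$. Strong monotonicity and Cauchy–Schwarz give

$$
\sum_i\sqrt{\lambda_iv_i}\ge\tfrac12\mathbb E\big[(\tilde\theta_{k,t}-\theta_k)\cdot(G(\tilde\theta_{k,t})-G(\theta_k))\mid\mathcal H_{t-1}\big]\ge ca.
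$$

Some $i$ thus has $\lambda_iv_i\ge ca^2$, and hence $\lambda_i\ge ca$. It follows that $\mathbb E[|\Sigma G(\tilde\theta_{k,t})|^2\mid\mathcal H_{t-1}]\ge\lambda_i^2v_i\ge ca^3$. Consequently,

$$
\mathbb E\big[|\Sigma x_{k,t}|^2\mid\mathcal H_{t-1}\big]\ge(ca^3-a^2b)_+\ge c(a-Cb)_+^3.
$$

By (9) and Jensen's inequality, $e_t-e_{t+1}\ge c(e_t-C\delta^2)_+^3$. So $(e_t-C\delta^2)^{-2}$ increases by at least a constant in each round as long as $e_t>C\delta^2$. This gives $e_t\le C(\delta^2+t^{-1/2})$. Since $\delta^2\le t^{-1/2}$, (8) yields $r_t\le Cn/\sqrt t$.

**Late rounds: $t>\delta^{-4}$.** Write $\tilde\theta=\tilde\theta_t$ and $\xi_k=\tilde\theta_k-\theta_k$. We have $\mathbb E\Phi(\theta)=\mathbb E\Phi(\tilde\theta)$. Because the posterior is a product, exchanging $\theta_k$ and $\tilde\theta_k$ preserves the joint law. Therefore

$$
r_t=\sum_k\mathbb E\big[\xi_k\cdot m_k(\tilde\theta)\big]=\frac12\sum_k\mathbb E\big[\xi_k\cdot\big(m_k(\tilde\theta)-m_k(\tilde\theta-_k\xi_k)\big)\big].
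$$

A union bound gives $\mathbb P(\delta_k\le z\delta)\le Cz^d$. As $d\ge3$, the ratio $\delta/\delta_k$ has a bounded moment of order $5/2$. By Hölder's inequality, $\kappa_k(1+\delta/\delta_k)$ has a bounded second moment. Theorem 2(b), applied at $\tilde\theta$, and Cauchy–Schwarz give

$$
r_t\le C\sum_k(\mathbb E|\xi_k|^4)^{1/2}.\tag{10}
$$

Let $\mu$ be the least eigenvalue of $\sum_{s<t}x_{k,s}x_{k,s}^\top$. The posterior (1) is within constant factors of a $(\mu/\sigma^2)$-strongly log-concave density on $Q$. The centered moments of linear functions under such a density are at most the corresponding Gaussian moments (Brascamp and Lieb, 1976, Theorem 5.1). Since $Q$ is bounded,

$$
\mathbb E\big[|\xi_k|^4\mid\mathcal H_{t-1}\big]\le C(1+\mu)^{-2}.\tag{11}
$$

Fix $1\le\Lambda\le\sqrt t$, and call a round $s<t$ *regular* if $\kappa_k(\tilde\theta_s)\le\Lambda$. By Markov's inequality, at least half of these rounds are regular, except with probability $C\Lambda^{-6}$.

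Fix a unit vector $e$. In a regular round, Theorem 2(a) shows that $|e\cdot x_{k,s}|\le\delta/(16\Lambda)$ has probability at most $1/16$, given the past and $\tilde\theta_s$. By Azuma's inequality, fewer than $(t-1)/4$ regular rounds have this property, except with probability $e^{-ct}$. A union bound over a net of the sphere of mesh $\delta/(32\sqrt d\Lambda)$ gives

$$
\mathbb P(\mu<ct\delta^2/\Lambda^2)\le C\Lambda^{-6}+(C\Lambda/\delta)^de^{-ct}\le C\Lambda^{-6}.
$$

The last step uses $\Lambda\le\sqrt t$ and $1/\delta\le t^{1/4}$.

The variable $t\delta^2/(1+\mu)$ never exceeds $t$. It therefore exceeds any $z>0$ with probability at most $Cz^{-3}$, and so has a bounded second moment. Now (10) and (11) give $r_t\le Cn/(t\delta^2)$. ∎

### C.3 Proof of Theorem 4

Fix $\theta$ and $\vartheta$, and take expectations over the humans. By (2), $n\mathbb Ef(\mathcal C_k)=1$. For $\Lambda\ge1$, Lemma 6(1) gives

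$$
b_k:=n\mathbb E\big[f(\mathcal C_k)\mathbf 1\{\rho_k>\Lambda\}\big]\le C\Lambda^{-1}\mathbb E\rho_k^{d+1}.
$$

By (4) and Lemma 5, the number of robots with $b_k>1/2$ is at most

$$
N(\theta):=C\Lambda^{-1}\sum_j\varrho_\theta(\theta_j)^{d+1}.
$$

Choose $\Lambda$ so that $N$ has mean at most $\varepsilon n$. From now on, constants may depend on $\Lambda$.

Let $\theta_k\in W$ and $b_k\le1/2$. When $\rho_k\le\Lambda$, we have $nf(\mathcal C_k)\le C$. Hence, with probability at least $c$, both $\rho_k\le\Lambda$ and $nf(\mathcal C_k)\ge1/4$. Fix such an $X'$.

For large $n$, Lemma 6(1) and (4) place $\mathcal C_k$ in the interior of $Q$. The inradius of a convex body is at least its volume divided by its surface area. So $\mathcal C_k$ contains a ball of radius $a=c\delta$.

Let $0<|w|\le\delta$ and $e=w/|w|$, and choose a unit vector $e'\perp e$. Take the $(d-1)$-dimensional disc of radius $a/2$ that is concentric with the ball and orthogonal to $e'$. Delete the points $x$ with $|e\cdot(x-y)|\le c'\delta$ for some $y\in X'\cap\mathcal C_k$. By Lemma 6(3), for small $c'$ the remaining set has area at least $c\delta^{d-1}$.

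From each remaining point, move in direction $e'$ to the point $x^*\in\partial\mathcal C_k$. The distance traveled is at least $a/2$. Since $x^*$ is interior to $Q$, it lies in another cell $\mathcal C_j$. Let $y$ be the partner of $k$ in $\pi_j$. By Lemma 3, $y\in\mathcal C_k$. For $x=x^*-he'$ with $0\le h\le c''|w|$ and $c''$ small, we have $x\in\mathcal C_k$ and, by Lemma 6(2),

$$
|w\cdot(y-x)|\ge c'\delta|w|,\qquad\Delta_j(x)\le\ell_kh\le c'\delta|w|/2.
$$

Let $F$ denote the optimal reward as a function of the robots when $X_1=x$. Comparing the matchings $\pi_k\cup\{(1,k)\}$ and $\pi_j\cup\{(1,j)\}$ gives

$$
F(\vartheta\pm_kw)-F(\vartheta)\ge\max\{\pm w\cdot x,\ \pm w\cdot y-\Delta_j(x)\}.
$$

Thus the second difference of $F$ is at least $|w\cdot(y-x)|-\Delta_j(x)\ge c'\delta|w|/2$ on a set of $x$ of volume at least $c\delta^{d-1}|w|$. It is always nonnegative. By (2), its expectation is at least $cn\delta^d|w|^2=c|w|^2$. ∎

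### C.4 Proof of Lemma 1

Put $B=R_{t-1}/n+t\delta^2+\sqrt t\ge1$. Let $0<s\le(c_1/B)^{1/2}$, where $c_1$ is a small constant.

**Hiding signs in the prior.** Pack $W$ with at least $cs^{-d}$ disjoint balls of radius $2s$. For each center $o$, choose a unit vector $e(o)\perp G(o)$. Consider the random point $\zeta+\iota s\,e(o)$, where $o$ is a uniform center, $\zeta$ is uniform in the ball of radius $s$ about $o$, and $\iota$ is an independent uniform sign.

This point has density at most $C$. So $g$ is a mixture in which its law has a constant weight $q>0$, independent of $s$. Generate each $\theta_k$ from this mixture, and call robot $k$ *active* if it uses this component. Then $\theta_k=\zeta_k+\iota_kse_k$, where $e_k=e(o_k)$. Let $\mathcal G$ record all variables of this construction except the signs.

**Many signs remain uncertain.** Given $\mathcal G$ and $\mathcal H_{t-1}$, the signs are independent. The posterior log-odds of $\iota_k$ are

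$$
O_k=\frac{2s}{\sigma^2}\sum_{\tau<t}(e_k\cdot x_{k,\tau})(Y_{k,\tau}-x_{k,\tau}\cdot\zeta_k).
$$

Put $J_k=s^2\sum_{\tau<t}(e_k\cdot x_{k,\tau})^2$, and set $O_k=J_k=0$ for inactive robots. Splitting $O_k$ into its drift and its martingale part gives $\mathbb E|O_k|\le C(\mathbb EJ_k+\sqrt{\mathbb EJ_k})$.

For an active robot, $(e_k\cdot x)^2\le CD(x,\theta_k)+Cs^2$. Lemma 2 therefore yields

$$
\frac1n\sum_k\mathbb EJ_k\le Cs^2\big(R_{t-1}/n+t\delta^2+ts^2\big)\le Cc_1.
$$

For small $c_1$, Markov's inequality shows that the expected number of active robots with $|O_k|\le\log3$ is at least $qn/2$.

For each of these robots, the posterior of the sign is an equal mixture of the uniform law and another law. Adjoin the mixture labels, independently across robots, and let $U$ be the set of robots with the uniform label. Then $\mathbb E|U|\ge qn/4$. Condition on $\mathcal G$, $\mathcal H_{t-1}$, $U$ and all signs outside $U$. The signs in $U$ are then independent, uniform, and independent of the humans and the action in round $t$.

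**Large errors.** For $k\in U$, the two possible values of $G(\theta_k)$ are at least $cs$ apart. By Lemma 2,

$$
r_t\ge cs^2\,\mathbb E|U|-Cn\delta^2.
$$

Hence $r_t\ge cns^2$ if $s\ge C_3\delta$, for a suitable constant $C_3$.

**Small errors.** Suppose $s\le\delta$. For $S\subset U$, let $\theta^S$ be $\theta$ with $\theta_k$ replaced by $\zeta_k$ for $k\in S$. The conditional mean of $\theta$ is $\theta^U$, so

$$
r_t\ge\mathbb E[\Phi(\theta)-\Phi(\theta^U)].
$$

Let $S$ contain each element of $U$ independently with probability $p$, and put $h(p)=\mathbb E\Phi(\theta^S)$. Differentiate this polynomial and average over $\iota_k$:

$$
\begin{aligned}
-h'(p)&=\frac1p\,\mathbb E\sum_{k\in S}\big[\Phi(\theta^{S\setminus\{k\}})-\Phi(\theta^S)\big]\\
&=\frac1{2p}\,\mathbb E\sum_{k\in S}\big[\Phi(\theta^S+_kse_k)+\Phi(\theta^S-_kse_k)-2\Phi(\theta^S)\big].
\end{aligned}
$$

Every term in the last sum is nonnegative. Almost surely, $\theta^S\in Q^n$ has distinct entries and is within $\delta$ of $\theta$ in each entry. Theorem 4 with $\varepsilon=q/16$ gives, for $p\ge1/2$,

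$$
-h'(p)\ge\tfrac12c_\varepsilon s^2(qn/8-qn/16).
$$

Integrating gives $r_t\ge h(0)-h(1)\ge cns^2$.

Finally, take $s=(c_1/B)^{1/2}$, unless this lies between $\delta$ and $C_3\delta$, in which case take $s=\delta$. In every case $r_t\ge cn/B$. ∎

### C.5 Proof of Theorem 3

**Balanced markets.** Write $\Psi=\Psi(n,T)$. We may assume $R_T\le n\Psi$. Lemma 1 then gives

$$
\frac{R_T}n\ge c\sum_{t\le T}\frac1{\Psi+t\delta^2+\sqrt t}.
$$

If $T\le\delta^{-4}$, then $\Psi\le2\sqrt T$ and $t\delta^2\le\sqrt T$, so the sum is at least $\sqrt T/4\ge\Psi/8$.

Otherwise write $T=z\delta^{-4}$ with $z>1$. Then $\Psi\le\delta^{-2}(3+\log z)$ and $\sqrt t\le\delta^{-2}+t\delta^2$. The sum is at least

$$
\delta^{-2}\log\Big(1+\frac z{5+\log z}\Big)\ge c\delta^{-2}(3+\log z)\ge c\Psi.
$$

**Unbalanced markets.** Let $d\ge5$ and $M=\alpha n$. Add $n-M$ dummy humans with feature $0$, which yield neither reward nor information. The proof of Lemma 1 used only:

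- a function $D\ge0$ satisfying Lemma 2;
- a cube $W$ on which $G$ is bi-Lipschitz, with $D(x,z)\ge c|x-G(z)|^2$ on $Q\times W$;
- Theorem 4 for that cube.

We verify these three properties, beginning with the second.

*The cube.* Let $G=\nabla\psi$ be the Brenier map from $g$ to the law $\bar f$ that has mass $1-\alpha$ at $0$ and density $\alpha f$ elsewhere. Put

$$
\varphi(x)=\max_{z\in Q}(x\cdot z-\psi(z)),\qquad D(x,z)=\varphi(x)+\psi(z)-x\cdot z.
$$

On $Q^2$, the function $D$ is nonnegative and Lipschitz, and it vanishes on the optimal plan. The map $G$ transports the restriction of $g$ to the open set $\operatorname{int}Q\setminus\arg\min_Q\psi$ onto $\alpha f$.

Between bounded open sets carrying $\beta$-Hölder densities bounded away from zero and infinity, the Brenier map is a $C^{1,\beta}$ diffeomorphism between open subsets of full measure (Figalli and Kim, 2010; Goldman and Otto, 2020). So there are a closed cube $W\subset\operatorname{int}Q$ and a closed ball $\mathcal U\subset\operatorname{int}Q\setminus\{0\}$ with $G(W)\subset\operatorname{int}\mathcal U$, such that $\psi$ and $\varphi$ are $C^{2,\beta}$ and uniformly convex near $W$ and $\mathcal U$, respectively. On $\mathcal U$ we have $g(\nabla\varphi)\det D^2\varphi=\alpha f$.

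Use $D\ge0$ at the points $(x,z+c(x-G(z)))$ and $(x+c(z-\nabla\varphi(x)),z)$, with $c$ small. This gives

$$
D(x,z)\ge c|x-G(z)|^2\ \text{ on }Q\times W,\qquad D(x,z)\ge c|z-\nabla\varphi(x)|^2\ \text{ on }\mathcal U\times Q.
$$

*Lemma 2.* The identity is unchanged. The quantity $D_n$ is $n$ times the optimal population reward, minus the expected optimal reward of the sample. For $d\ge5$ and arbitrary laws on $Q$, the squared 2-Wasserstein distance between independent $n$-samples is within $Cn^{-2/d}$ of its population value in expectation (Chizat et al., 2020, Theorem 2). Empirical second moments are unbiased, so $D_n\le Cn\delta^2$ for an i.i.d. sample from $\bar f$. Fixing the number of dummies changes $O(\sqrt n)$ points in expectation. This changes the expected reward by $O(\sqrt n)\le Cn\delta^2$.

*Theorem 4.* Form $X'$ by removing one real human and keeping the dummies. Lemma 3 is unchanged, and (2) becomes $\mathbb EZ\ge M\,\mathbb E[Z\mathbf 1\{X_1\in\mathcal C_k\}]$. Define good scales for $X'$ using the real humans only, with $M$ in place of $n$ in the counts. Consider only robots with $\theta_k\in W$, and let $n$ be large.

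Suppose scale 1 is good for both samples. Step 1 of Lemma 6 then proves (5) at all points of $\mathcal U$ at distance at least $3\omega$ from its boundary. Hence $v(x)-x\cdot\vartheta_k$ increases outward on a sphere of radius $C\omega$ about $G(\vartheta_k)$, and $\mathcal C_k$ lies inside that sphere. In particular, $\mathcal C_k$ avoids $0$ and $\partial Q$, and $y_k$ is a real human. Steps 2 and 3 use $\varphi$ only near $y_k$, so they apply with $\lambda=\alpha f(y_k)/g(\vartheta_k)$.

If scale 1 is bad for either sample, set $\rho_k=1/\delta$, which makes Lemma 6 trivial. Inequality (4), with its left side restricted to these robots, still holds, because every value of $\varrho$ for that sample exceeds $1/\delta$.

Finally, by Lemma 3, robot $k$ receives a dummy only if $0\in\mathcal C_k$. Thus

$$
M\,\mathbb Ef(\mathcal C_k)\ge1-\mathbb P(\rho_k>\Lambda).
$$

The subtracted term obeys the same bound as $b_k$ in Section C.3 and can be added to it. The rest of that proof is unchanged. Lemma 1 and the summation above now apply. ∎

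### C.6 Proof of Corollary 1

In an exploration round, $x_{k,t}$ is independent of $\theta_k$. By Lemma 2, such a round costs at least $cn$ when $n$ is large. A later round uses only $\tau$ rounds of rewards, so Lemma 1, applied at time $\tau+1$, shows that it costs at least $cn/(\tau+1)$. Hence

$$
R_T\ge cn\Big(\tau+\frac{T-\tau}{\tau+1}\Big)\ge cn\sqrt T.
$$

For the upper bound, commit to one posterior sample after exploring. During exploration $\mathbb E[x_{k,t}x_{k,t}^\top\mid\mathcal H_{t-1}]\succeq cI$. So (9) gives $e_t-e_{t+1}\ge ce_t^2$, and thus $e_{\tau+1}\le C/\tau$. As in (8),

$$
R_T\le Cn(\tau+T/\tau+T\delta^2).
$$

Take $\tau=\lceil\sqrt T\rceil$, and note that $T\delta^2\le\sqrt T$ when $T\le n^{4/d}$. ∎
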